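# Class Identification of Linear Systems in Bounded Noise: Exact Thresholds and Universal Experiments

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown causal, discrete-time, linear, time-invariant plant with $m$ inputs belongs to one of countably many classes. It need not be stable or of finite order. Experiments start from rest, inputs are bounded by one, and outputs carry an arbitrary disturbance bounded by $\delta>0$. For arbitrary classes, we find the critical noise level for identifying the class in the limit, in the Cesàro sense, with a stopping rule, and uniformly. In the limit, it is half the supremum of the $\ell_1$ distances at which the classes can be enclosed in $F_\sigma$ sets. No deterministic strategy exceeds these levels, even with feedback and unlimited restarts. Every lower level is tolerated by $m+1$ fixed open-loop inputs, the same for all classes, whereas $m$ runs can fail at every noise level. The key fact is that the peak response to these inputs equals the $\ell_1$ gain of every plant, finite or infinite. We deduce which sets of unstable plants can be discerned from the stable ones. We also show that two inputs identify every scalar plant with a coprime factorization over $\ell_1$ to within $2\delta+\epsilon$ in the gap metric.**

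***Index Terms*—Discernibility, system identification, bounded noise, experiment design, BIBO stability, feedback, flat polynomials, gap metric.**

## I. Introduction

Suppose that bounded inputs can be applied to an unknown linear plant, and that its outputs can be read with bounded error. Often one wants a verdict about the plant more than its impulse response. The following questions are typical.

1) Is the plant stable? The definition refers to all bounded inputs, but only a few can be tried.

2) To which of several given classes does the plant belong? How much noise can the decision withstand, and does it help to use feedback or to restart the plant many times?

3) Can a model suitable for control be found when the plant is not known to be stable or of finite order?

Kulkarni and Tse [7], building on Dembo and Peres [4], developed a general paradigm for such decisions. When observations converge to the unknown object at a known rate, memoryless rules can discern two classes in the limit exactly when the classes lie in disjoint $F_\sigma$ sets. A stopping rule requires disjoint open sets, and a uniform deadline requires positive distance. Stability is their first motivating example, and they treat it for an impulse response observed exactly. Noisy information and countably many classes are among their proposals for further work.

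Persistent noise raises two difficulties. First, the observations no longer converge to the plant, so separation must be measured as well as detected. Second, the choice of input matters. An unstable plant need not forget its past inputs, and its response to old signals may cancel its response to a new one. Restarts remove this difficulty, but it is not clear that finitely many are enough.

Our first main result, Proposition 1, shows that they are. For plants with one input, there are two sequences $u,u'$ with values in $[-1,1]$ such that
$$\max\{\|h*u\|_\infty,\ \|h*u'\|_\infty\}=\sum_{k\ge0}|h_k|$$
for *every* real sequence $h$, with no growth condition. Thus two fixed signals test bounded-input, bounded-output (BIBO) stability. With $m$ inputs, $m+1$ signals suffice and $m$ do not.

Our second main result, Propositions 2–5, gives the critical noise level for arbitrary classes under each of the four criteria of [7]. Below that level, the $m+1$ fixed signals succeed. Above it, every deterministic strategy fails. The critical level is in general not determined by the distance between the classes: it can be any nonnegative number when that distance is infinite.

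The closest earlier work is that of Tse, Dahleh, and Tsitsiklis [14]. Under topological conditions on the model set, such as $\sigma$-compactness, they relate the best asymptotic estimation error to the diameter of the set of plants that fit the data. They apply this to stable plants in the $\ell_1$ norm and to unstable *rational* plants in the gap metric, and they connect the latter problem with stability testing. Inputs containing every finite sign pattern, which measure the gain of a plant known to be stable, appear in [8], [14]. Partington and Mäkilä [9] treat stabilizable plants using closed-loop data. Recent results on universal inputs [12] and exact noise limits [10] concern finite-dimensional state-space models. That adaptation gives little advantage is classical for linear problems on convex balanced sets [13], but our classes have no such structure. We know of no earlier finite set of inputs that tests the stability of all causal plants, and of no earlier threshold formula for arbitrary classes.

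Several tools are borrowed. Our decision rules use identification by enumeration [5], in the form found in [4], [7], [14]. The converse starts from the locking sequences of Blum and Blum [2]. The inputs use pulse compression, an idea from radar, together with the flat polynomials of [1].

Section II sets up the problem, and Section III produces the universal inputs. Section IV determines the critical noise levels. Section V shows what goes wrong with fewer runs. Section VI contains examples, including stability and identification in the gap metric, and Section VII lists some remaining questions.

## II. Discernibility Paradigm

### A. Plants and Experiments

Fix the numbers $m$ of inputs and $p$ of outputs. A *plant* is a formal power series $h=\sum_{k\ge0}h_kz^k$ with $h_k\in\mathbb R^{p\times m}$, so that convolution is multiplication of series. Its *gain* is
$$\|h\|=\max_{i\le p}\ \sum_{k\ge0}\sum_{j\le m}|h_k^{ij}|\in[0,\infty].$$
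The plant is *stable* if $\|h\|<\infty$. The *distance* between $g$ and $h$ is $\|g-h\|$. The subscript $<L$ denotes truncation of a series to its first $L$ coefficients. We write $\|\cdot\|_\infty$ for the supremum of the absolute values of all entries of a vector or series.

The words open, closed, compact, and $F_\sigma$ always refer to coefficientwise convergence. This topology comes from a complete translation-invariant metric $d$. The balls
$$K_r=\{e:\|e\|\le r\},\qquad r<\infty,$$
are compact. Hence $B+K_r$ is closed whenever $B$ is closed.

A *run* applies an input $u$ with $\|u\|_\infty\le1$ to the plant at rest and observes $hu$ in noise. An *open-loop experiment* with $q$ runs is an $m\times q$ matrix series $U$ with $\|U\|_\infty\le1$. Its columns are the inputs, and its runs are sampled in rotation.

For the converses we allow more. At step $n$, a *strategy* selects a *probe* $v=(v_0,\dots,v_{n-1})$ with $v_k\in[-1,1]^m$. The *response* of $h$ is
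$$\langle h,v\rangle=\sum_k h_kv_k,$$
which satisfies $\|\langle h,v\rangle\|_\infty\le\|h\|$. The strategy receives an answer in $\mathbb R^p$ and announces a decision. Probes and decisions are arbitrary deterministic functions of the answers received so far. Every output sample of a run is the response to a probe, so this covers feedback and any number of restarts.

A sequence of answers *fits* $h$ if each answer is within $\delta$ of the response of $h$, in the norm $\|\cdot\|_\infty$. Throughout, $0<\delta<\infty$.

### B. Discernibility Criteria

Let $A_0,A_1,\dots$ be a finite or countable family of at least two disjoint nonempty sets of plants. Each requirement below must hold for every $j$, every $h\in A_j$, and every sequence of answers that fits $h$. A strategy discerns the classes

- *in the limit*, if its decision is $j$ at all but finitely many steps;
- *with a stopping rule*, if it halts after finitely many steps with decision $j$;
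- *uniformly*, if it does so by a step fixed in advance;
- *in the Cesàro sense*, if the proportion of steps with decision $j$ tends to one.

### C. Measures of Separation

The *margin* of a family of sets $(E_j)$ is
$$\inf\{\|g-h\|:h\in E_j,\ g\in E_l,\ j\ne l\}.$$
Let $\rho$ be the margin of the classes themselves. Let $\rho_\sigma$ be the supremum of the margins of all families of $F_\sigma$ sets $E_j\supset A_j$. Define $\rho_{\rm open}$ in the same way with open sets. Finally, let
$$\rho_{\rm fin}=\sup_L\ \inf\{\|(g-h)_{<L}\|:h\in A_j,\ g\in A_l,\ j\ne l\}.$$
These numbers lie in $[0,\infty]$ and depend only on the classes.

## III. Universal Experiments

Call an open-loop experiment $U$ *universal* if for every $L$ and $\epsilon>0$ there is an $n$ such that
$$\|h_{<L}\|\le(1+\epsilon)\,\|(hU)_{<n}\|_\infty\qquad\text{for every plant }h. \tag{1}$$
The inequality $\|hU\|_\infty\le\|h\|$ always holds. A universal experiment therefore satisfies
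$$\|hU\|_\infty=\|h\|\qquad\text{for every plant }h,\text{ stable or not.} \tag{2}$$

### A. Pulse Compression

We use the following consequence of the theorem of Balister, Bollobás, Morris, Sahasrabudhe, and Tiba [1]. There is a constant $\kappa\in(0,1)$ such that, for every $J\ge3$, some polynomial $P_J$ of degree $J-1$ with all coefficients $\pm1$ satisfies
$$|P_J(z)|\ge\kappa\sqrt J\qquad\text{for }|z|=1.$$
Put $C=4/\kappa^2$.

For a scalar, vector, or matrix function $f$ on the unit circle, let $|f|_1$ be the sum of the absolute values of all entries of all its Fourier coefficients. This norm is submultiplicative.

*Lemma 1:* Fix $L\ge1$ and let $s_J(z)=1/P_J(z^L)$. Then $|s_J|_1\le C$. Moreover, for every continuously differentiable scalar function $F$ on the circle,
$$\limsup_{J\to\infty}|Fs_J|_1\le C\sqrt L\,\max|F|.$$

*Proof:* Let $\|\cdot\|_2$ be the norm for normalized arc length, and let primes denote angular derivatives. Apply Cauchy–Schwarz separately to the frequencies $|k|\le M$ and $|k|>M$. This gives the familiar Carlson–Beurling bound
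$$|f|_1\le2\sqrt M\,\|f\|_2+\frac2{\sqrt M}\|f'\|_2,\qquad M=1,2,\dots.$$
We have $|s_J|\le1/(\kappa\sqrt J)$ on the circle. Since $\|P_J'\|_2\le J^{3/2}$, we also have $\|s_J'\|_2\le L\sqrt J/\kappa^2$. Taking $f=Fs_J$ and $M=LJ$ yields
$$|Fs_J|_1\le\Big(\frac2\kappa+\frac2{\kappa^2}\Big)\sqrt L\,\max|F|+\frac{2\max|F'|}{\kappa J\sqrt L}.$$
This proves the second claim. With $F=1$ and $L=1$, it gives $|1/P_J|_1\le C$. Substituting $z^L$ for $z$ does not change $|\cdot|_1$, which proves the first claim. □

### B. Existence

Let $\mathcal U$ be the compact metrizable space of open-loop experiments with $m+1$ runs.

*Proposition 1:* The universal experiments contain a dense $G_\delta$ subset of $\mathcal U$. In particular, there are $m+1$ inputs bounded by one for which (1) and (2) hold.

The idea is to imitate a restart. One run carries a test word, spread out by a flat polynomial. The other $m$ runs measure the echo of that run's earlier input, so that the echo can be subtracted. Lemma 1 bounds the resulting noise amplification independently of the word and of the earlier input.

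*Proof:* Inequality (1) can be checked row by row, so assume $p=1$. Fix a word $v=(v_0,\dots,v_{L-1})$ with $v_k\in\{-1,1\}^m$. Let $G_v$ be the set of $U\in\mathcal U$ such that the constant coefficient $U_0$ has rank $m$ and there are finitely many real numbers $\alpha_{t,i}$ with
$$\sum|\alpha_{t,i}|<C+1,\qquad \langle h,v\rangle=\sum\alpha_{t,i}(hU)_{t,i}\quad\text{for all }h. \tag{3}$$
Here $t$ indexes time and $i$ indexes runs.

*Step 1: $G_v$ is open.* Take $U\in G_v$, and choose $n\ge L$ larger than every time used in (3). Since $U_0$ has rank $m$, the map $h_{<n}\mapsto(hU)_{<n}$ is injective. Its coordinates therefore span all linear functionals of $h_{<n}$. They also depend continuously on $U$. A small change of $U$ can thus be compensated in (3) by a small change of the $\alpha_{t,i}$ with $t<n$.

*Step 2: an identity on the circle.* Fix a nonempty open subset of $\mathcal U$. For some $N$, it contains every experiment whose first $N$ coefficients are those of a certain polynomial $[\,w\mid W^0\,]$ of degree less than $N$. Here $w$ is a column and $W^0$ is $m\times m$. Set
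$$W=W^0+z^NP_{J_0}(z)I.$$
For large $J_0$, this matrix is invertible on the circle, and its inverse tends to zero uniformly as $J_0\to\infty$. Fix $J_0$ so large that $F=W^{-1}w$ satisfies
$$C\sqrt L\sum_{i\le m}\max|F_i|<\tfrac12.$$
By Lemma 1, we can then fix $J$ with $|Fs_J|_1<1/2$. Put
$$\tilde v(z)=\sum_{k<L}v_kz^{L-1-k},\qquad U^1=\big[\,w+z^NP_J(z^L)\tilde v\ \big|\ W\,\big],\qquad a=\begin{pmatrix}s_J\\-Fs_J\end{pmatrix}.$$
The polynomial $P_J(z^L)\tilde v$ consists of nonoverlapping copies of $\pm\tilde v$. Hence $U^1$ lies in $\mathcal U$ and in the given open set. The Fourier coefficients of $a$ are real. Since $WF=w$,
$$U^1a=z^N\tilde v,\qquad |a|_1<C+\tfrac12. \tag{4}$$

*Step 3: $G_v$ is dense.* The filter $a$ is infinite and two-sided, so (4) cannot yet be multiplied by an arbitrary plant. We perturb $U^1$ in order to make the filter finite.

Consider $m\times(m+1)$ polynomial matrices $U$ of degree at most $D=\deg U^1$. Let $\Delta_1,\Delta_2$ be the minors obtained by deleting the first and the last column. Their resultant, with both formal degrees equal to $mD$, is a polynomial in the coefficients of $U$. It is not identically zero, because $[\,I\mid0\,]+z^D[\,0\mid I\,]$ has minors $z^{mD}$ and $1$. So there are such matrices $U\in\mathcal U$, arbitrarily close to $U^1$, for which $\Delta_1$ and $\Delta_2$ are coprime.

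For such a $U$, adjugates give polynomial matrices $Q_i$ with $UQ_i=\Delta_iI$. Bézout's identity then gives a polynomial matrix $Q$ with $UQ=I$. In particular, $U_0$ has rank $m$.

Let $W_U$ consist of the last $m$ columns of $U$, and put
$$a'=a+\begin{pmatrix}0\\W_U^{-1}(U^1-U)a\end{pmatrix}.$$
Inversion is continuous in the norm $|\cdot|_1$. Thus, for $U$ close enough to $U^1$, the filter $a'$ is defined, $|a'|_1<C+1$, and $Ua'=z^N\tilde v$. Fix such a $U$ in the given open set.

Let $a''$ be a partial sum of the Fourier series of $a'$, and put
$$b=a''+Q\,(z^N\tilde v-Ua'').$$
Then $b$ is a Laurent polynomial and $Ub=z^N\tilde v$. If the partial sum is long enough, $|b|_1<C+1$. For every plant $h$ we now have an identity of formal Laurent series,
$$(hU)\,b=z^Nh\tilde v.$$
Its coefficient at $z^{N+L-1}$ is (3). Hence $U\in G_v$.

*Step 4: the constant can be reduced to one.* For each word $v$ and integer $k\ge1$, consider the experiments whose first column contains a block within $1/k$ of $v$. These form a dense open set. By Baire's theorem, the intersection of all these sets and all the $G_v$ is a dense $G_\delta$. Let $U$ belong to it.

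There are finitely many words of length $L$, and one of them matches the signs of $h_{<L}$. So (3) provides an $n(L)$ with
$$\|h_{<L}\|\le(C+1)\,\|(hU)_{<n(L)}\|_\infty\qquad\text{for all }h. \tag{5}$$
In particular, (2) holds for unstable $h$.

For stable $h$, we argue as in [8], [14]. At the end of a block approximating the reversed signs of $h_{<L}$, the output is at least $(1-1/k)\|h_{<L}\|-\|h-h_{<L}\|$. Letting $k$ and $L$ grow proves (2) in this case too.

Finally, suppose (1) fails for some $L$ and $\epsilon$. After scaling, there are plants $h^n$ with $\|h^n_{<L}\|=1+\epsilon$ and $\|(h^nU)_{<n}\|_\infty\le1$. By (5), each coefficient of $h^n$ is bounded in $n$. A subsequence therefore converges to a plant $h$ with $\|h\|\ge1+\epsilon$ and $\|hU\|_\infty\le1$. This contradicts (2). □

## IV. Results on Discernibility

Table I collects the results of this section. No assumption is made on the classes beyond those of Section II.

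**TABLE I.** Critical noise levels. Below the level shown, every universal experiment succeeds with a suitable decision rule. Above it, no strategy succeeds.

| Criterion | Sets enclosing the classes | Critical $\delta$ |
|---|---|---|
| Cesàro sense | $F_\sigma$ | $\rho_\sigma/2$ |
| In the limit | $F_\sigma$ | $\rho_\sigma/2$ |
| Stopping rule | Open | $\rho_{\rm open}/2$ |
| Uniform | Determined by the first $L$ coefficients, for some $L$ | $\rho_{\rm fin}/2$ |

At the critical level itself, either outcome is possible. For scalar plants, one sample discerns $\{0\}$ from $\{h:h_0>2\delta\}$, whereas no strategy discerns $\{0\}$ from $\{h:h_0\ge2\delta\}$.

Suppose a universal experiment $U$ is performed on $h$, giving data $y$ with $\|y-hU\|_\infty\le\delta$. A set $B$ is *refuted at time $n$, with tolerance $\delta_1$,* if no $g\in B$ satisfies $\|(y-gU)_{<n}\|_\infty\le\delta_1$. The tolerance is $\delta$ unless otherwise stated. A refuted set stays refuted.

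*Lemma 2:* If a closed set $B$ is never refuted with tolerance $\delta_1$, then it contains a plant within distance $\delta+\delta_1$ of $h$.

*Proof:* For each $n$ there is a $g^n\in B$ with $\|((g^n-h)U)_{<n}\|_\infty\le\delta+\delta_1$. By (1),
$$\limsup_n\|(g^n-h)_{<L}\|\le\delta+\delta_1\qquad\text{for every }L.$$
A subsequence of $(g^n)$ therefore converges, and its limit is the required plant. □

Given a list of closed sets, one of which contains $h$, the *enumeration rule* selects the first set not yet refuted. Its selection is eventually constant. By Lemma 2, the final selection contains a plant within distance $2\delta$ of $h$.

### A. Discernibility in the Limit

*Proposition 2:* If $2\delta<\rho_\sigma$, the classes are discernible in the limit from any universal experiment. If some strategy discerns them in the limit, then $2\delta\le\rho_\sigma$.

*Proof:* Suppose $2\delta<\rho_\sigma$. Enclose the classes in $F_\sigma$ sets with margin greater than $2\delta$, and list the closed pieces of all these sets. Announce the class of the piece selected by the enumeration rule. The final piece contains a plant within $2\delta$ of the true one, so its class is correct.

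For the converse, fix a successful strategy and a number $0<r<2\delta$. Choose $\eta>0$ with $r/2+3\eta<\delta$. We construct enclosing $F_\sigma$ sets with margin at least $r$.

A *record* is a finite, possibly empty, sequence of answers in $\mathbb Q^p$. There are countably many records, and each determines the probes and decisions made along it. Let $\mathcal D$ be the countable set of polynomial plants in $K_r$ with rational coefficients. It is dense in $K_r$ for the norm $\|\cdot\|$.

*Step 1: locks.* Let $h$ be a plant and $f\in\mathcal D$. Call an answer *central for $(h,f)$* if it differs by less than $r/2+2\eta$ from the responses of both $h$ and $h+f$. For a record $\tau$, say that $(\tau,f)$ *locks $h$ on $j$* if the decision is $j$ after every record that properly extends $\tau$ by answers central for $(h,f)$.

The plants that a given pair locks on $j$ form a closed set. Indeed, each extension ending in a decision other than $j$ excludes an open set of plants.

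If $h\in A_j$ and $f\in\mathcal D$, then there is a record $\tau_f$ of central answers such that $(\tau_f,f)$ locks $h$ on $j$. Otherwise every record of central answers would have a proper central extension ending in a wrong decision. Iterating would give an infinite sequence that fits $h$ and causes infinitely many errors.

*Step 2: finitely many locks cover all perturbations.* Fix $h\in A_j$. For each $f\in\mathcal D$, choose $L_f$ with $f=f_{<L_f}$. Let $N_f$ be the set of plants $e$ such that

- $\|(e-f)_{<L_f}\|<\eta$, and
- each answer of $\tau_f$ differs by less than $\delta$ from the response of $h+e$.

This set is open. It contains every $e$ with $\|e-f\|<\eta$, since the answers of $\tau_f$ are central and $r/2+3\eta<\delta$. So the sets $N_f$ cover $K_r$. By compactness, finitely many of them do.

Now let $e\in N_f\cap K_r$. At lags below $L_f$, use the entrywise bound $|e-2f|\le|e|+2|e-f|$. At the remaining lags, $f$ vanishes. Summing along each row gives
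$$\|e-2f\|\le r+2\eta. \tag{6}$$
This holds even though $e$ and $f$ may be far apart in norm.

*Step 3: closed pieces.* For a finite set $\Lambda$ of pairs $(\tau,f)$, let $B(\Lambda,j)$ be the set of all plants $h$ with the following properties.

a) Every pair in $\Lambda$ locks $h$ on $j$.

b) For every $e\in K_r$, there is a pair $(\tau,f)\in\Lambda$ such that (6) holds and $\tau$ fits $h+e$.

Property a) defines a closed set. For each fixed $e$, the condition in b) defines a finite union of closed sets. Hence $B(\Lambda,j)$ is closed. There are countably many $\Lambda$, and by Step 2 the sets $B(\Lambda,j)$ cover $A_j$. We claim that
$$\big(B(\Lambda,j)+K_r\big)\cap A_l=\varnothing\qquad\text{for }l\ne j. \tag{7}$$

Take $h\in B(\Lambda,j)$ and $e\in K_r$, and let $(\tau,f)$ be given by b). Continue $\tau$ forever with rational answers that differ by less than $\eta$ from the responses of $h+e/2$. These answers differ by less than $r/2+\eta$ from the responses of $h$ and of $h+e$. By (6), they differ by less than $r/2+2\eta$ from those of $h+f$.

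The new answers are therefore central for $(h,f)$, so by a) every later decision is $j$. The whole sequence also fits $h+e$. Since the strategy is successful, $h+e$ lies in no class other than $A_j$. This proves (7).

*Step 4: separating the pieces from each other.* Enumerate all the sets $B(\Lambda,j)$ as $B_1,B_2,\dots$, with labels $j(1),j(2),\dots$. Put
$$B_k'=B_k\setminus\bigcup_{i<k,\ j(i)\ne j(k)}(B_i+K_r),\qquad E_j=\bigcup_{j(k)=j}B_k'.$$
Each $B_k'$ is a difference of closed sets, so $E_j$ is $F_\sigma$. By (7), $A_j\subset E_j$. If $i<k$ have different labels, every point of $B_k'$ is at distance greater than $r$ from every point of $B_i'$. Thus $\rho_\sigma\ge r$. Let $r$ increase to $2\delta$. □

### B. Discernibility with a Stopping Rule

*Proposition 3:* If $2\delta<\rho_{\rm open}$, the classes are discernible with a stopping rule from any universal experiment. If some strategy discerns them with a stopping rule, then $2\delta\le\rho_{\rm open}$.

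*Proof:* Let $Z_j$ be the closure of $\bigcup_{l\ne j}A_l$.

Suppose open sets $E_j\supset A_j$ have margin greater than $2\delta$, and let $h\in A_j$. If plants $g^n$ from other classes converged to $h+e$ with $e\in K_{2\delta}$, then $g^n-e$ would eventually lie in $E_j$. This would contradict the margin. So $Z_j$ has no point within $2\delta$ of $h$, and by Lemma 2 it is refuted in finite time. Stop as soon as only one class remains unrefuted, and announce that class.

Conversely, fix a successful strategy and $0<r<2\delta$. Let $h\in A_j$ and $e\in K_r$. Answer each probe with the response of $h+e/2$. These answers fit $h$, so the strategy halts with decision $j$. The finitely many answers it used also fit every plant in a neighborhood of $h+e$. Hence $h+e\notin Z_j$.

It follows that $h$ lies outside the closed set $Z_j+K_r$, so that $\epsilon_h=d(h,Z_j+K_r)>0$. As in [7, Lemma 1], let $E_j$ be the union of the open $d$-balls of radius $\epsilon_h/2$ about the points $h\in A_j$. Suppose $x\in E_j$ and $x+e\in E_l$, with $l\ne j$ and $e\in K_r$. Then some $h\in A_j$ and $g\in A_l$ satisfy $d(h+e,g)<(\epsilon_h+\epsilon_g)/2$. By translation invariance, however, $d(h+e,g)\ge\max(\epsilon_h,\epsilon_g)$. This contradiction shows that $\rho_{\rm open}\ge r$. □

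### C. Uniform Discernibility

*Proposition 4:* If $2\delta<\rho_{\rm fin}$, the classes are uniformly discernible from any universal experiment. If some strategy discerns them uniformly, then $2\delta\le\rho_{\rm fin}$.

*Proof:* If $2\delta<\rho_{\rm fin}$, choose $L$ and $\epsilon$ such that $\|(g-h)_{<L}\|>2\delta(1+\epsilon)$ for all $g,h$ in different classes. With $n$ as in (1), the first $n$ samples of the runs cannot fit plants from two classes.

Conversely, suppose a strategy always halts correctly by step $N$. Its probes involve only the first $N$ coefficients. If plants $g,h$ in different classes had $\|(g-h)_{<N}\|\le2\delta$, the responses of $(g+h)/2$ would fit both. So no such pair exists. □

### D. Discernibility in the Cesàro Sense

*Proposition 5:* Proposition 2 also holds for discernibility in the Cesàro sense.

*Proof:* Success in the limit implies success in the Cesàro sense. Conversely, keep the probes of a Cesàro strategy and announce its most frequent decision so far. The resulting strategy succeeds in the limit. This is the voting argument of [7, Proposition 12]. □

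## V. Experiments with Fewer Runs

The number $m+1$ cannot be lowered, even with feedback. Consider
$$A_0=\{0\},\qquad A_1=\{h:\|h_{<n}\|\ge\sqrt n\text{ for all large }n\}.$$
These sets are $F_\sigma$ and at infinite distance. By Propositions 1 and 2, $m+1$ runs discern them in the limit at every noise level.

*Proposition 6:* For no $\delta>0$ can these two classes be discerned in the limit using only $m$ runs, with or without feedback. Moreover, for any $m$ bounded inputs, some unstable plant has bounded responses to all of them.

*Proof:* Answer every probe with zero. This fits the zero plant. It also fixes an $m\times m$ input series $U$, where runs that end are padded with zeros. Both claims follow if, for any $m\times m$ series $U$, we find $h\in A_1$ with $\|hU\|_\infty\le\delta$.

There is a nonzero row $f$ of power series such that either $fU=0$ or $fU=z^k(1,0,\dots,0)$ for some $k$. If $\det U=0$, take a left null vector. Otherwise $\det U$ is $z^k$ times an invertible series, and we divide the first row of the adjugate by that series.

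Choose a nonzero entry of $f$, with lowest-order term $cz^{k_0}$. Select $x_t=\pm\delta$ successively so that, in this entry, the coefficient of $xf$ at lag $t+k_0$ has absolute value at least $\delta|c|$. This is possible because that coefficient is $cx_t$ plus terms already fixed. Let $h$ have first row $xf$ and all other rows zero. Then $\|hU\|_\infty\le\delta$ and $\|h_{<n}\|\ge\delta|c|(n-k_0)$. □

With $m+1$ runs, feedback never raises the critical level. With fewer, it can be indispensable.

*Proposition 7:* Let $m=p=1$. There are two classes that one run with feedback discerns in the limit for every $\delta<1/2$, but that no single open-loop run discerns in the limit for any $\delta>0$.

*Proof:* Let $A_0$ consist of the constant plants $0$ and $1$, and let
$$A_1=\{h:h_0=0,\ \|h\|_\infty>1\}\ \cup\ \{h:h_0=1,\ 1<\|h-1\|<\infty\}.$$
Let $\delta<1/2$. The input $u_0=1$ reveals $h_0$. If $h_0=0$, apply zero thereafter. If $h_0=1$, apply all finite sign patterns in turn. In both cases, $h\in A_1$ exactly when $|y_t-h_0u_t|>\delta$ for some $t$. Announce $1$ once this has happened, and $0$ until then.

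Now fix an open-loop input $u$, which we may assume is nonzero. Write $u=z^k/f$, where $f$ is a power series with $f_0\ne0$. Whenever $\|x\|_\infty\le\delta$, the plant $e=zxf$ satisfies $\|eu\|_\infty\le\delta$.

If $f$ is unstable, choose $x$ so that some coefficient of $e$ exceeds $1$. Then $e\in A_1$ and $0\in A_0$ fit the same data. If $f$ is stable, choose a long finite sequence $x$ as in Proposition 6, so that $1<\|e\|<\infty$. Then $1+e\in A_1$ and $1\in A_0$ fit the same data. □

## VI. Examples

### A. Distance and Critical Noise Level

If the classes are themselves $F_\sigma$, then $\rho_\sigma=\rho$. The same holds if all their members are stable. In that case, enclose each class in the closed norm balls of a small radius about a countable norm-dense subset of it. These cases correspond to the settings studied in [14].

In general the two numbers differ. For scalar plants and $0\le r<\infty$, let
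$$A_0=\{h\text{ stable}:h_0=0\},\qquad A_1=\{h\text{ unstable}:h_0=r\}.$$
Then $\rho=\infty$, and the two hyperplanes show that $\rho_\sigma\ge r$. In the hyperplane $h_0=r$, the stable plants are dense and meager. By Baire's theorem, any $F_\sigma$ set containing $A_1$ has interior in that hyperplane, and so contains a stable plant $g$ with $g_0=r$. Since $g-r\in A_0$, we get $\rho_\sigma=r$.

Thus any two individual plants from different classes can be told apart at every noise level, while the classes have critical level exactly $r/2$.

### B. Deciding Stability

It is shown in [7] that an exact impulse response allows stability to be decided in the limit for rational plants, but not for all plants. In bounded noise, we can locate the dividing line.

*Proposition 8:* Let $A_0$ be the set of all stable plants, and let $A_1$ be any nonempty set of unstable plants. The following are equivalent.

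1) For some $\delta>0$, some strategy discerns $A_0$ and $A_1$ in the limit.

2) There is a sequence $\varphi(n)\to\infty$ such that each $h\in A_1$ satisfies $\|h_{<n}\|\ge\varphi(n)$ for all sufficiently large $n$.

3) For any universal experiment, one decision rule succeeds in the limit under every bounded disturbance, without knowing the bound.

*Proof:* Assume 1). By Proposition 2, $A_1$ is covered by an increasing sequence of nonempty closed sets $B_k$ containing no stable plant. Put $\varphi_k(n)=\inf_{h\in B_k}\|h_{<n}\|$, which is nondecreasing in $n$. If it were bounded, a diagonal subsequence of near-minimizers would converge to a stable plant in $B_k$. So each $\varphi_k$ tends to infinity. Choose $\varphi\to\infty$ slowly enough that, for each $k$, eventually $\varphi\le\varphi_k$. This gives 2).

Assume 2). List alternately the closed sets $K_k$ and
$$T_k=\{h:\|h_{<n}\|\ge\varphi(n)\text{ for all }n\ge k\},\qquad k=1,2,\dots,$$
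and test both sets of index $k$ with tolerance $k$. Announce "stable" exactly when the first unrefuted set is one of the $K_k$. For large $k$, the set of the correct type contains the true plant and its tolerance exceeds the disturbance, so it is never refuted. Every set of the wrong type is at infinite distance from the true plant, so it is eventually refuted by Lemma 2. This gives 3).

Finally, 3) implies 1) by Proposition 1. □

For scalar plants, the rate $\varphi(n)=\log n$ covers all fractional integrators $(1-z)^{-\alpha}$ with $\alpha>0$, since their truncated gains have order $n^\alpha$. It also covers every unstable $h$ that is meromorphic near the closed unit disk. Indeed, for a suitable complex polynomial $q$, the product $qh$ is a stable series plus $c/(1-z/\lambda)$, with $c\ne0$ and $0<|\lambda|\le1$. Hence $\|h_{<n}\|$ grows at least linearly.

Call a scalar plant *stabilizable* if $ah=b$ for stable scalar series $a,b$ with no common zero in the closed unit disk. This is a coprime factorization over $\ell_1$, from which a BIBO-stabilizing controller can be built [15].

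*Proposition 9:* For no $\delta>0$ can any strategy decide in the limit whether a stabilizable scalar plant is stable.

*Proof:* Every stable plant is stabilizable, so Proposition 8 applies. Given $\varphi\to\infty$, choose $1\le n_1<n_2<\cdots$ with $\varphi(n_i)>2^i$. Put
$$f=\sum_{i\ge1}2^{-i}z^{n_i},\qquad h=\frac1{1-f}=\sum_{k\ge0}f^k.$$
The plant $h$ is stabilizable, with $a=1-f$ and $b=1$. It is unstable because each $f^k$ has nonnegative coefficients with sum one. However,
$$\|h_{<n_i}\|\le\frac1{1-\|f_{<n_i}\|}=2^{i-1}<\varphi(n_i).$$
So condition 2) of Proposition 8 fails. □

### C. Identification in the Gap Metric

Although their stability cannot be decided, stabilizable plants can be identified in the sense relevant to feedback design. Let $m=p=1$, and let $H^2$ be the space of square-summable power series. The *graph* of $h$ is the closed subspace
$$\Gamma(h)=\{(u,y)\in H^2\times H^2:y=hu\}.$$
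The *gap* between two plants is the norm of the difference of the orthogonal projections onto their graphs. Equivalently, it is the supremum of the distances from a unit vector in either graph to the other graph [6].

*Proposition 10:* Fix a universal experiment with two runs, a noise bound $\delta$, and $\epsilon>0$. There is an estimator with the following property. For every stabilizable scalar plant $h$ and every disturbance bounded by $\delta$, its estimates are eventually equal to one rational plant $\hat h$, and $\operatorname{gap}(\hat h,h)\le2\delta+\epsilon$.

*Proof:* We use two standard facts. First,
$$\operatorname{gap}(g,h)\le\|g-h\|. \tag{8}$$
Indeed, suppose the right side is finite and $(u,hu)\in\Gamma(h)$. Then $(u,gu)\in\Gamma(g)$, and the two vectors differ by at most $\|g-h\|\,\|u\|_2$. The same holds with $g$ and $h$ exchanged.

Second, a coprime factorization $ah=b$ gives $\Gamma(h)=\{(ax,bx):x\in H^2\}$. To see this, take $c_1,c_2$ in the disk algebra with $c_1a+c_2b=1$. For $(u,y)\in\Gamma(h)$, the function $x=c_1u+c_2y$ satisfies $(ax,bx)=(u,y)$. The reverse inclusion is immediate.

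List all pairs $(\hat a,\hat b)$ of polynomials with rational coefficients such that $\hat a(0)\ne0$ and
$$\mu=\min_{|z|\le1}\big(|\hat a(z)|^2+|\hat b(z)|^2\big)^{1/2}>0.$$
For each pair, put $\eta=\mu\epsilon/(1+\epsilon)$ and
$$B=\{g:ag=b\text{ for some }a,b\text{ with }\|a-\hat a\|+\|b-\hat b\|\le\eta\}.$$
The admissible pairs $(a,b)$ form a compact set, and multiplication of series is continuous. So $B$ is closed. These sets cover the stabilizable plants, because polynomials with rational coefficients are dense in $\ell_1$ and $\mu$ is continuous in the $\ell_1$ norm.

Every admissible pair satisfies $(|a|^2+|b|^2)^{1/2}\ge\mu-\eta>0$ on the closed disk. Comparing $(ax,bx)$ with $(\hat ax,\hat bx)$ therefore gives
$$\operatorname{gap}(\hat b/\hat a,\,g)\le\frac\eta{\mu-\eta}=\epsilon\qquad\text{for all }g\in B.$$
Apply the enumeration rule to these sets, and output the plant $\hat b/\hat a$ of the selected set. The final set contains a plant $g$ with $\|g-h\|\le2\delta$. The result follows from (8) and the triangle inequality. □

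The order of this bound is correct. The constant plants $\delta$ and $-\delta$ both fit zero data, and their gap is $2\delta/(1+\delta^2)$. So no strategy can guarantee an error below $\delta/(1+\delta^2)$.

## VII. Concluding Remarks

Each separation condition of [7] has a quantitative counterpart for linear plants in bounded noise. The success criterion determines the kind of set in which the classes must be enclosed. The best $\ell_1$ margin between such sets is twice the critical noise level. The experiment need not depend on the classes or on the criterion, and $m+1$ is the least number of runs for which this is true.

These results concern what the data can reveal, and we make no claim that the decision rules are computable. We also have no useful upper bound on the horizon $n$ in (1). Exponential growth in $L$ is already unavoidable for finite impulse responses [3], [11], and it is natural to ask whether a universal experiment can achieve an exponential horizon.

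Two further questions remain. We do not know whether one open-loop run suffices in Proposition 10, since the plants built in Proposition 6 need not be stabilizable. Also, a universal experiment necessarily drives some output of an unstable plant without bound. The critical noise level is unknown when the strategy must keep all signals bounded.
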